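# STEEPEST DESCENT ON GENERIC NONSEPARABLE DATA LEARNS A HIERARCHY OF CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On nonseparable multiclass data, steepest descent sends the margins of some example–class comparisons to infinity and keeps the others, the *active* ones, finite. We ask which sets of comparisons can be active. For all features outside a proper algebraic set, and for every labelling, the answer is a partition of the *classes*: a comparison is active exactly when its two classes share a block. For strictly convex norms, steepest descent therefore converges to a two-level classifier, which picks a block by maximum margin and weights the classes inside it by maximum likelihood. We then determine the partition. In a high-dimensional Gaussian model it has a deterministic limit, which is refined as the ratio of dimension to sample size grows. We give a variational formula for every transition and show that every binary hierarchy occurs. For three randomly labelled classes with sign-symmetric features, we find the exact law of the partition at every sample size and dimension. As in the two-class theorem of Wendel and Cover, it does not depend on the feature distribution.

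## 1 INTRODUCTION

When a classification dataset is only partly separable, the weights of a linear model split into a part that diverges and a part that converges. For two classes, Ji & Telgarsky (2019) describe this split by dividing the examples into two groups. Anonymous (2027) shows that no such division is available for more classes. The right unit is a comparison between an example and a wrong class. Comparisons that cannot be separated are called active, and they determine both the finite optimum and the max-margin problem that steepest descent solves.

That theory takes the active set as given. With $N$ examples and $K$ classes there are $2^{N(K-1)}$ candidates, and intricate patterns do occur, even for points in general position. We ask what the active set looks like for typical data, and what classifier results. Our contributions are as follows.

- **Class partition.** For generic features and arbitrary labels, the active set is given by a partition of the classes. Whether a comparison is active depends on the example only through its label (Section 3.1).
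- **Limiting classifier.** Inside each block, steepest descent in any norm converges to the maximum likelihood estimate for that block alone. For strictly convex norms, the block is selected by a max-margin classifier for the merged labels (Section 3.2).
- **Class hierarchy.** In proportional dimension, each pair of classes has a sharp threshold at which it leaves a common block. We give a formula for all of these thresholds. They form a hierarchy, and every binary hierarchy is realized by a balanced Gaussian mixture (Section 4).
- **Exact law for three classes.** For random labels, we obtain a distribution-free formula for the law of the partition (Section 5).

The main text gives proof sketches. Complete proofs are in the appendices.

## 2 SETUP

Matrix inner products are Frobenius, and $|\cdot|$ is the Euclidean or Frobenius norm. We write $t_\pm=\max\{\pm t,0\}$, and $\Phi$ for the standard normal distribution function. "With high probability" means with probability tending to one.

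**Active pairs.** Let $(x_i,y_i)\in\mathbb R^D\times[K]$ for $i\in[N]$. For $W\in\mathbb R^{K\times D}$ with rows $w_c$, set
$$\Delta_{ic}(W)=(w_c-w_{y_i})^\top x_i,\qquad R(W)=\frac1N\sum_i\log\sum_{c\in[K]}e^{\Delta_{ic}(W)}.$$
Let $\mathcal C=\{U:\Delta_{ic}(U)\le0\text{ for all }i,c\}$. A pair $(i,c)$ with $c\ne y_i$ is *active* if $\Delta_{ic}$ vanishes on $\mathcal C$. The active pairs form $\mathcal I_\star$ and the other pairs form $\mathcal J_\star$. Summing one witness for each inactive pair gives $\widehat U\in\mathcal C$ with $\Delta_{ic}(\widehat U)<0$ on all of $\mathcal J_\star$.

**Steepest descent.** Given a norm $\|\cdot\|$, let $\mathcal F(G)=\arg\max_{\|H\|\le1}\langle G,H\rangle$. Starting from $W_0=0$, the iteration is
$$W_{t+1}=W_t-\eta_t\|\nabla R(W_t)\|_*S_t,\qquad S_t\in\mathcal F(\nabla R(W_t)).$$
Let $\mathcal S$ be the subspace on which all gaps vanish. Let $\mathcal Z$ be the span of the faces $\mathcal F(G)$ with $0\ne G\in\mathcal S^\perp$, and let $\mathcal M=\operatorname{span}(\mathcal C\cap\mathcal Z)$. Anonymous (2027) defines active pairs through $\mathcal C\cap\mathcal Z$. The definitions agree because $\mathcal S+\mathcal Z=\mathbb R^{K\times D}$ (Proposition B.1 there). We use two results of that paper, in which $\beta$ is a smoothness constant of $R$.

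- **(S1)** If $0<\eta_t\le1/\beta$ and $\sum_t\eta_t=\infty$, then $R(W_t)\to\inf R$ (Theorem 4.3 there).
- **(S2)** Suppose also that $\sum_{t\ge1}\eta_t^2(\sum_{j<t}\eta_j)^{-1/2}<\infty$, that $\mathcal J_\star\neq\varnothing$, and that the norm is strictly convex. Then $\|W_t\|\to\infty$, and $W_t/\|W_t\|$ tends to the unique maximizer $U_\star$ of $\min_{\mathcal J_\star}(-\Delta_{ic})$ on the unit ball of $\mathcal M$ (Theorems 5.2 and 5.3 there).

**Generic features.** Write $X=(x_1,\dots,x_N)$. For a set $I$ of triples $(i,a,b)\in[N]\times[K]^2$, let $L_I(X)$ be the linear map $W\mapsto((w_a-w_b)^\top x_i)_{(i,a,b)\in I}$. We call $X$ *generic* if any $D$ or fewer of the $x_i$ are linearly independent, and each $L_I(X)$ has the largest rank that $L_I$ attains over all feature tuples.

Genericity does not involve the labels. It holds off the zero set of a product of nonzero minors, each homogeneous in every $x_i$. It therefore holds almost surely when the features have a joint density, with or without an appended intercept coordinate.

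## 3 THE CLASS PARTITION

### 3.1 Active pairs are determined by classes

Write $a\sim b$ if $u_a=u_b$ for every $U\in\mathcal C$, and let $\mathcal P_\star$ be the resulting partition of $[K]$. For any partition $\mathcal P$, a matrix is *$\mathcal P$-constant* if its rows agree within each block. Call $\mathcal P$ *separable* if some $\mathcal P$-constant $U$ has $\Delta_{ic}(U)<0$ whenever $c$ and $y_i$ lie in different blocks. Equivalently, the data become separable when each block is merged into one label.

**Theorem 3.1 (Class partition).** *For generic features and any labels:*

1. $\mathcal I_\star=\{(i,c):c\ne y_i,\ c\sim y_i\}$.
2. *The span of $\mathcal C$ is the space of $\mathcal P_\star$-constant matrices.*
3. *$\mathcal P_\star$ is separable and refines every separable partition.*

An active pair ties two scores at a single point. The theorem says that the two rows are then equal, so the scores are tied everywhere.

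*Proof sketch.* The active gaps satisfy a linear relation with positive coefficients. At a generic point, this relation can be differentiated in each $x_i$. For $U\in\mathcal C$, the derivative says that $u_{y_i}$ is an average of the rows with which example $i$ is actively compared. A maximum principle makes these rows equal; see Section A. □

**General position is not enough.** Let $p_1,p_2,p_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$, indexed modulo 3. Give $(1,p_a)$ the label $a$, and give $(1,2p_a)$ the label $a+1$. Any three of these six features are independent. The identity
$$\sum_a\big[2(w_{a+1}-w_a)^\top(1,p_a)+(w_a-w_{a+1})^\top(1,2p_a)\big]=0$$
makes six comparisons active. The rows $u_c=(0,-p_{c+1})$ give an element of $\mathcal C$ that is strict on the other six. Every two classes are linked by an active pair, yet every example also has an inactive pair. No partition produces this pattern.

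### 3.2 The limiting classifier

For a block $P\in\mathcal P_\star$, define the risk of that block alone by
$$R_P(W)=\frac1N\sum_{i:y_i\in P}\log\sum_{c\in P}e^{\Delta_{ic}(W)}.$$

**Theorem 3.2 (Two-level limit).** *Let the features be generic and let every class occur. Each $R_P$ has a minimizer $(\hat w_c)_{c\in P}$, unique up to a common shift.*

1. *Under the hypotheses of (S1), $w_{t,a}-w_{t,b}\to\hat w_a-\hat w_b$ whenever $a\sim b$, for every norm and tie-breaking rule.*
2. *Under the hypotheses of (S2), $U_\star$ maximizes the margin of the merged labels among all $\mathcal P_\star$-constant matrices of norm at most one. For $x$ outside finitely many hyperplanes, a single block $P(x)$ attains the largest entry of $U_\star x$, and*
$$\operatorname{softmax}(W_tx)_c\longrightarrow \mathbf 1\{c\in P(x)\}\,\frac{e^{\hat w_c^\top x}}{\sum_{a\in P(x)}e^{\hat w_a^\top x}}.$$

Thus the norm affects only the boundaries between blocks. For the entrywise $\ell_p$ norm, the constraint on the block rows is $\sum_P|P|\,\|u_P\|_p^p\le1$. A merged class is penalized in proportion to the number of labels it contains. The proof is in Section B.

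## 4 THE CLASS HIERARCHY IN HIGH DIMENSION

We now identify $\mathcal P_\star$ for random data with $K$ fixed.

**Assumption 4.1.** *The examples are i.i.d., with $x=(\xi,z)\in\mathbb R^r\times\mathbb R^d$. The pair $\omega=(\xi,y)$ has a fixed law with $\mathbb E|\xi|^2<\infty$, and $z\sim N(0,I_d)$ is independent of $\omega$. Apart from an optional intercept coordinate, $\xi$ has a density. Finally, $d/N\to\rho\in(0,\infty)$.*

Invertible linear maps of the features do not change $\mathcal P_\star$. The assumption therefore covers Gaussian mixtures with a common covariance, and multinomial logistic models with Gaussian covariates, at fixed signal strength.

For a partition $\mathcal P$ with $k$ blocks, let $T_{\mathcal P}(y)\subseteq\mathbb R^k$ be the cone on which the coordinate of the block of $y$ is maximal. Let $\zeta\sim N(0,I_k)$ be independent of $\omega$. Define
$$\rho(\mathcal P)=\inf_{\substack{A\in GL_k\\ B\in\mathbb R^{k\times r}}}\ \max_{\substack{S\succeq0\\ \operatorname{tr}S=1}}\ \mathbb E\min\big\{\delta^\top S\delta:\ A(\zeta+\delta)+B\xi\in T_{\mathcal P}(y)\big\}.\tag{1}$$
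For distinct classes, put
$$\rho_{ab}=\min\{\rho(\mathcal P):a\text{ and }b\text{ lie in different blocks of }\mathcal P\}.$$

**Theorem 4.2 (Class hierarchy).** *Under Assumption 4.1, the following hold with high probability.*

1. *$\mathcal P$ is separable if $\rho>\rho(\mathcal P)$, and is not separable if $\rho<\rho(\mathcal P)$.*
2. *$a\sim b$ if $\rho<\rho_{ab}$, and $a\not\sim b$ if $\rho>\rho_{ab}$.*

Since $\rho_{ac}\ge\min\{\rho_{ab},\rho_{bc}\}$, the thresholds define a chain of partitions with at most $K-1$ transitions. Maximum likelihood estimates cease to exist at the first transition, and the data become separable at the last. Between them, steepest descent has both an escaping and a nontrivial bounded component.

*Proof sketch.* We study a regularized convex problem whose asymptotics can be computed. Above the threshold, it has a bounded solution that nearly attains margin one. Kashin's theorem then corrects all remaining errors at once.

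For the converse, suppose that a separator exists, with no control on its margin or conditioning. Deleting a small fraction of the examples makes the feasible cone wide. This yields an admissible displacement in Equation 1, but possibly with singular $A$. We project out the range of $A$ and use induction. A fixed-point coupling then combines the two displacements at arbitrarily small extra cost. See Sections C and D. □

For two blocks, coded by $s=\pm1$, Equation 1 reduces to the threshold of Candès & Sur (2020):
$$\rho(\mathcal P)=\inf_b\mathbb E(\zeta_1+s\,b^\top\xi)_-^2.\tag{2}$$

**Proposition 4.3 (Every binary hierarchy occurs).** *Let $\mathcal P_1,\dots,\mathcal P_K$ be partitions such that $\mathcal P_j$ has $j$ blocks and $\mathcal P_{j+1}$ refines $\mathcal P_j$. There are a balanced Gaussian mixture with an intercept and numbers $0=t_0<t_1<\dots<t_K=\infty$ such that $\mathcal P_\star=\mathcal P_j$ with high probability whenever $t_{j-1}<\rho<t_j$.*

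The proof is in Section E.

## 5 AN EXACT LAW FOR THREE CLASSES

For two classes, the probability of separability under random labels depends only on $N$ and $D$ (Wendel, 1962; Cover, 1965). For three classes, we find the entire law of $\mathcal P_\star$.

Roll a fair six-sided die $N$ times, and let $n_1,n_2,n_3,m$ count the faces $1,2,3,4$. Set
$$e=(D-m)_+,\qquad \kappa=\Big(\sum_{j=1}^3(e-n_j)_+-e\Big)_+.$$

**Theorem 5.1 (Three-class Wendel formula).** *Let $K=3$ and $N,D\ge1$. Suppose that the features are almost surely generic and that their joint law is unchanged by negating any one $x_i$. Let the labels be i.i.d. uniform and independent of the features. Then*
$$\Pr(|\mathcal P_\star|=1)=\mathbb E(-1)^\kappa,\qquad \Pr(|\mathcal P_\star|=3)=\mathbb E(-1)^{\kappa+n_1+n_2+n_3}.$$
*The three two-block partitions share the remaining probability equally. If $N\to\infty$ and $(12D-5N)/\sqrt{17N}\to\theta\in\mathbb R$, the displayed probabilities tend to $\Phi(-\theta)$ and $\Phi(\theta)$.*

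For three points in the plane, the probabilities of one, two and three blocks are $1/36$, $6/36$ and $29/36$. In high dimension, all three classes separate together at $D/N=5/12$. No binary problem sees this threshold: two of the classes alone become separable at $1/3$, and one class against the rest at $1/2$.

*Proof sketch.* Average the indicator of one example's constraint over its label and sign. With three classes, the result is a linear combination of indicators of subspaces. We multiply over the examples and take Euler characteristics; see Section F. □

## 6 RELATED WORK

**Nonseparable classification.** Our starting point is Anonymous (2027), which builds on Ji & Telgarsky (2019). Thrampoulidis (2024) obtains a finite and a diverging component in next-token prediction, where the ties come from repeated inputs. Theorem 3.1 concerns ties that are forced by the geometry of distinct inputs.

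**Separation in statistics.** Albert & Anderson (1984) distinguish complete separation, quasi-complete separation and overlap. Lesaffre & Albert (1989) introduce partial separation between clusters of classes, so the notion of a separable partition goes back to them. Sablica et al. (2026) give existence criteria for general categorical models. To our knowledge, it had not been shown that one partition generically accounts for every active comparison. Theorem 3.1 is related to Whiteley's (1989) theorem on lifting generic pictures to polyhedral scenes. Differentiating a linear dependence at a generic configuration is an idea from rigidity theory (Connelly, 2005).

**High-dimensional thresholds.** Theorem 4.2 extends Candès & Sur (2020) from one binary transition to a hierarchy. Nadal & Rau (1991) study multiclass capacity by the replica method. Loureiro et al. (2021) and Asgari et al. (2025) derive exact asymptotics for convex multiclass estimators. Montanari & Zhou (2024) construct projections of Gaussian data under matrix second-moment constraints like ours.

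Our Proposition C.1 is a variant of these asymptotics. It uses the message-passing method of Bayati & Montanari (2012) and Donoho & Montanari (2016), and we claim no novelty for that method. The new step is the passage to exact separability of every partition, with no nondegeneracy assumption on the separator. Holding back a few constraints is a device familiar from the perceptron (Talagrand, 2011). Counting regions by Euler characteristics follows Zaslavsky (1975).

## 7 DISCUSSION

For generic features, multiclass nonseparability is a property of groups of classes. A flat softmax model trained by steepest descent then becomes a two-level model, and the grouping does not depend on the optimizer. Theorem 4.2 requires Gaussian nuisance features and a fixed number of classes, and says nothing at the thresholds themselves. The averaging identity behind Theorem 5.1 is special to three classes. Repeated inputs are never generic, and it would be useful to have a structure theorem that allows them.

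## A CLASS PARTITION

*Proof of Theorem 3.1.* If $c\sim y_i$, then $(i,c)$ is active by definition. For the converse, fix $U\in\mathcal C$. We show that $u_c=u_{y_i}$ on every active pair.

**1. A positive dependence.** For an active pair, $-\Delta_{ic}\le0$ on $\mathcal C$. By Farkas' lemma, $-\Delta_{ic}$ is a nonnegative combination of the gaps. Evaluating at $\widehat U$ shows that no inactive gap appears in it. Summing these relations over the active pairs gives coefficients $\alpha_{ic}>0$ with
$$\sum_{(i,c)\in\mathcal I_\star}\alpha_{ic}\Delta_{ic}(W)=0\quad\text{for every }W.\tag{3}$$

**2. Equilibrium at each example.** Let $L(X)$ send $W$ to its gaps on the fixed index set $\mathcal I_\star$. It is linear in $X$, with $\alpha^\top L(X)=0$ and $L(X)U=0$.

Take any perturbation $\dot X$. Since the rank of $L(X)$ is maximal, the rank of $L(X+s\dot X)$ is constant for small $s$. The orthogonal projection $U(s)$ of $U$ onto its kernel therefore tends to $U$ as $s\to0$. Moreover,
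$$0=\alpha^\top L(X+s\dot X)U(s)=s\,\alpha^\top L(\dot X)U(s).$$
Hence $\alpha^\top L(\dot X)U=0$. As $\dot X$ is arbitrary,
$$\sum_{c:(i,c)\in\mathcal I_\star}\alpha_{ic}(u_c-u_{y_i})=0\quad\text{for every }i.\tag{4}$$

**3. Maximum principle.** Call an active pair *bad* if $u_c\ne u_{y_i}$, and suppose that one exists. Among all rows that occur in bad pairs, choose $v$ of largest Euclidean norm. If $v=u_{y_i}$ for a bad pair, Equation 4 writes $v$ as a convex combination of different vectors of no larger norm. This is impossible.

Let $H=\{c:u_c=v\}$, and let $I'$ consist of the active pairs with exactly one of $c,y_i$ in $H$. These pairs are bad. By the preceding paragraph, $I'$ is nonempty and all its pairs have $c\in H$. Apply Equation 3 to matrices with one common row on $H$ and zero rows elsewhere. This gives
$$\sum_{(i,c)\in I'}\alpha_{ic}x_i=0.\tag{5}$$

For $(i,c)\in I'$ and any class $a$, we have $v^\top x_i=u_{y_i}^\top x_i\ge u_a^\top x_i$. Pairing Equation 5 with $v-u_a$ forces equality in each of these inequalities. The features in Equation 5 are linearly dependent, so by genericity they span $\mathbb R^D$. Thus $u_a=v$ for every $a$, contradicting the existence of a bad pair. Part 1 follows.

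**4. The remaining claims.** Every element of $\mathcal C$ is $\mathcal P_\star$-constant. By part 1, $\widehat U$ separates $\mathcal P_\star$. Also, $\widehat U+\varepsilon V\in\mathcal C$ for every $\mathcal P_\star$-constant $V$ and small $\varepsilon$, which proves part 2.

Finally, let $U$ separate a partition $\mathcal P$. After a small $\mathcal P$-constant perturbation, $U$ still separates $\mathcal P$ and has different rows on different blocks. Since $U\in\mathcal C$, the relation $a\sim b$ places $a$ and $b$ in one block of $\mathcal P$. □

## B LIMITING CLASSIFIER

*Proof of Theorem 3.2.* Suppose that $V$ is supported on the rows of a block $P$, and that $\Delta_{ic}(V)\le0$ whenever $y_i,c\in P$. Then $V+s\widehat U\in\mathcal C$ for large $s$, so the rows of $V$ in $P$ are equal.

Modulo common shifts, every nonzero direction therefore has a positive gap within $P$. This makes $R_P$ coercive. It also makes $R_P$ strictly convex, since its Hessian vanishes only along directions in which all these gaps are zero. Hence $R_P$ has a unique minimizer modulo shifts.

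We have $R\ge\sum_PR_P$, and $R(W+s\widehat U)\to\sum_PR_P(W)$ as $s\to\infty$. The functions $R_P$ depend on disjoint sets of rows, so $\inf R=\sum_P\min R_P$. By (S1), each $R_P(W_t)$ tends to its minimum. This proves part 1.

Let $U$ maximize the merged margin over the $\mathcal P_\star$-constant matrices in the unit ball. The optimal value is positive, so $\|U\|=1$ and $U\in\mathcal C$. Adding an element of $\mathcal S\subseteq\mathcal C$ preserves both the margins and $\mathcal P_\star$-constancy. Thus $U$ has least norm in $U+\mathcal S$. By Hahn–Banach, $U\in\mathcal F(G)$ for some nonzero $G\in\mathcal S^\perp$, and so $U\in\mathcal M$. All elements of $\mathcal M$ are $\mathcal P_\star$-constant, which gives $U=U_\star$.

Every class occurs and the margin is positive, so different blocks have different rows in $U_\star$. Their scores at $x$ are therefore distinct outside finitely many hyperplanes. By (S2), $(w_{t,a}-w_{t,b})^\top x\to\infty$ for $a\in P(x)$ and $b\notin P(x)$. Together with part 1, this gives the stated limit. □

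## C A REGULARIZED PROBLEM

Let $\ell(\cdot,\omega):\mathbb R^k\to[0,\infty)$ be convex and smooth, with derivatives of orders one to three bounded by $L$. Assume that it depends on $\omega$ through a finitely valued index, which we regard as a coordinate of $\omega$. We often omit this argument. Let $G\in\mathbb R^{k\times d}$ have i.i.d. $N(0,1/d)$ entries, independent of the data. For $\lambda>0$, put
$$F_N(W,B)=\frac1N\sum_i\ell(Wz_i+B\xi_i,\omega_i)+\frac\lambda2\big(|W-G|^2+|B|^2\big).$$

**Proposition C.1.** *Let $d/N\to\rho\in(0,\infty)$. There are a number $m_\lambda$, matrices $Q\succ0$ and $B$, and a random vector $u=Y+B\xi+\nu(Y,\omega)$, with $Y\sim N(0,Q)$ independent of $\omega$, such that the following hold.*

*(a) In probability, $\min F_N\to m_\lambda$. The empirical law of the minimizer's scores and the $\omega_i$ tends in probability to the law of $(u,\omega)$ in Wasserstein-2 distance.*

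*(b) We have $\mathbb E\nu\nu^\top\preceq\rho Q$, $\ \ell(u)\le\ell(Y+B\xi)$, and*
$$m_\lambda\ge\mathbb E\ell(u)+\frac\lambda2\Big[\big(\sqrt{\operatorname{tr}Q}-\sqrt k\big)^2+|B|^2\Big].\tag{6}$$

*(c) If $u'=A'(\zeta+\delta(\zeta,\omega))+B'\xi$ with $\mathbb E\delta\delta^\top\preceq\rho I_k$, then*
$$m_\lambda\le\mathbb E\ell(u')+\frac\lambda2\big(|A'|^2+|B'|^2+k\big).$$

*Proof.* **1. A fixed point.** For $\Gamma\succ0$, let $u(v)$ minimize
$$\ell(u)+\frac1{2\rho}(u-v)^\top\Gamma^{-1}(u-v),$$
and set $f(v)=-\nabla\ell(u(v))$. Then $u(v)=v+\rho\Gamma f(v)$. With $H=\nabla^2\ell(u(v))$,
$$J(v):=-\nabla f(v)=H^{1/2}(I+\rho H^{1/2}\Gamma H^{1/2})^{-1}H^{1/2}.$$
In particular, $0\preceq J\preceq LI$ and $\rho J\Gamma J\preceq J$.

Write $\Lambda=f(Y+B\xi)$ and $J=J(Y+B\xi)$, and consider the equations
$$\Gamma=(\lambda I+\mathbb EJ)^{-1},\qquad Q=\Gamma(\rho\,\mathbb E\Lambda\Lambda^\top+\lambda^2I)\Gamma,\qquad B=\lambda^{-1}\mathbb E\Lambda\xi^\top.\tag{7}$$
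The right sides define a continuous self-map of the compact convex set
$$(\lambda+L)^{-1}I\preceq\Gamma\preceq\lambda^{-1}I,\qquad0\preceq Q\preceq(1+\rho L^2/\lambda^2)I,\qquad|B|\le L\,\mathbb E|\xi|/\lambda.$$
Brouwer's theorem gives a solution, and $Q\succeq\lambda^2\Gamma^2\succ0$. Define $\nu=\rho\Gamma\Lambda$, so that $u=u(Y+B\xi)$, and set
$$m_\lambda=\mathbb E\ell(u)+\frac\lambda2\big(\operatorname{tr}Q-2\lambda\operatorname{tr}\Gamma+k+|B|^2\big).$$
Part (b) follows from Equation 7, the definition of $u(v)$, and the bound $\lambda\operatorname{tr}\Gamma\le\sqrt{k\operatorname{tr}Q}$.

**2. State evolution.** Let $Z\in\mathbb R^{d\times N}$ have columns $z_i$. Let $W^0$ have i.i.d. $N(0,Q/d)$ columns, independent of everything else. Starting from $\Lambda^{-1}=0$, iterate
$$Y^t=W^tZ-\tfrac dN\Gamma\Lambda^{t-1},\qquad\Lambda^t_i=f(Y^t_i+B\xi_i,\omega_i),$$
$$W^{t+1}=\Gamma\big(\tfrac1N\Lambda^tZ^\top+J_tW^t+\lambda G\big),\qquad J_t=\tfrac1N\textstyle\sum_iJ(Y_i^t+B\xi_i,\omega_i).$$

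This is a matrix-valued approximate message passing iteration with Lipschitz nonlinearities. We use its state evolution (Javanmard & Montanari, 2013; Gerbelot & Berthier, 2023, Theorem 1 and Section 3.3), which reads as follows.

For fixed $t$, the empirical laws of $(Y_i^0,\dots,Y_i^t,\omega_i)$ and of the columns of $\sqrt d\,(W^0,\dots,W^t,G)$ converge in probability in Wasserstein-2 distance. Their limits are the laws of $(\mathsf Y^0,\dots,\mathsf Y^t,\omega)$ and $(\mathsf w^0,\dots,\mathsf w^t,\mathsf g)$, where $\mathsf w^{t+1}=\Gamma(\mathsf h^t+\lambda\mathsf g)$. The sequences $(\mathsf Y^t)$ and $(\mathsf h^t)$ are centered Gaussian, independent of $\omega$ and of $(\mathsf w^0,\mathsf g)$ respectively. With $\mathsf f^t=f(\mathsf Y^t+B\xi)$, their covariances are
$$\mathbb E\,\mathsf Y^s\mathsf Y^{t\top}=\mathbb E\,\mathsf w^s\mathsf w^{t\top},\qquad\mathbb E\,\mathsf h^s\mathsf h^{t\top}=\rho\,\mathbb E\,\mathsf f^s\mathsf f^{t\top}.$$

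By Equation 7, every $\mathsf Y^t$ has covariance $Q$. Since $J(\cdot)$ is Lipschitz, $J_t\to\mathbb EJ$ in probability.

**3. Contraction.** The cross-covariance of $\mathsf Y^0$ and $\mathsf Y^1$ is zero. If that of $\mathsf Y^t$ and $\mathsf Y^{t+1}$ is symmetric, this pair is exchangeable, and the recursion makes the next cross-covariance symmetric too. So all of them are symmetric.

Put $C_t=\operatorname{Cov}(\mathsf Y^{t+1}-\mathsf Y^t)$. For every Lipschitz scalar function $\phi$,
$$\mathbb E\big(\phi(\mathsf Y^{t+1})-\phi(\mathsf Y^t)\big)^2\le\mathbb E\,\nabla\phi(Y)^\top C_t\nabla\phi(Y).$$
To see this, whiten and diagonalize the cross-covariance, obtaining eigenvalues $r_j\in[-1,1]$. In the Hermite basis, the inequality reduces to $1-\prod_jr_j^{n_j}\le\sum_jn_j(1-r_j)$.

Apply it to linear functionals of $f$, conditionally on $\omega$. This yields $C_{t+1}\preceq\rho\Gamma\,\mathbb E[JC_tJ]\,\Gamma$, and hence
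$$\operatorname{tr}(\Gamma^{-1}C_{t+1})\le\operatorname{tr}\big(\mathbb E[\rho J\Gamma J]C_t\big)\le\operatorname{tr}(\Gamma^{-1}C_t)-\lambda\operatorname{tr}C_t.$$
Thus $C_t\to0$.

**4. Proof of (a).** Call a quantity negligible if it tends to zero in probability when first $N\to\infty$ and then $t\to\infty$. By step 3, both $|W^{t+1}-W^t|$ and $|\Lambda^t-\Lambda^{t-1}|/\sqrt N$ are negligible.

The scores $W^tz_i+B\xi_i$ therefore differ negligibly, in mean square, from $u(Y^t_i+B\xi_i)$. Let $\widetilde\Lambda^t_i=-\nabla\ell(W^tz_i+B\xi_i)$. Then $|\widetilde\Lambda^t-\Lambda^t|/\sqrt N$ is negligible, and
$$\nabla_WF_N(W^t,B)=\Gamma^{-1}(W^t-W^{t+1})+(J_t-\mathbb EJ)W^t+\tfrac1N(\Lambda^t-\widetilde\Lambda^t)Z^\top,$$
$$\nabla_BF_N(W^t,B)=\lambda B-\tfrac1N\textstyle\sum_i\widetilde\Lambda^t_i\xi_i^\top.$$
The feature matrix has operator norm $O(\sqrt N)$ with high probability. With Equation 7, this shows that both gradients are negligible. Since $F_N$ is $\lambda$-strongly convex, so are the distance from $(W^t,B)$ to the minimizer and the excess objective value. State evolution gives $|W^t-G|^2\to\operatorname{tr}Q-2\lambda\operatorname{tr}\Gamma+k$ for $t\ge1$. Part (a) follows.

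**5. Proof of (c).** Put $M=Q^{1/2}\Gamma^{-1}A'$. Choose an orthogonal $O$ such that $\langle O,M\rangle$ equals the nuclear norm of $M$, and realize $Y$ as $Q^{1/2}O\zeta$. Gaussian integration by parts gives $\mathbb E\Lambda\zeta^\top=(\lambda I-\Gamma^{-1})Q^{1/2}O$. Therefore
$$\mathbb E\langle\Lambda,A'\zeta\rangle=\lambda\langle Q^{1/2}O,A'\rangle-\langle O,M\rangle.$$
The vector $q=Q^{-1/2}\Gamma\Lambda$ satisfies $\mathbb Eqq^\top\preceq\rho^{-1}I$. By Cauchy–Schwarz, $\mathbb Eq\delta^\top$ has operator norm at most one, so
$$\mathbb E\langle\Lambda,A'\delta\rangle=\mathbb E\,q^\top M\delta\le\langle O,M\rangle.$$
Adding these relations and using Equation 7, we obtain
$$\mathbb E\langle\Lambda,u'\rangle\le\frac\lambda2\big(\operatorname{tr}Q+|A'|^2+|B|^2+|B'|^2\big).$$
Integration by parts and Equation 7 also give $\mathbb E\langle\Lambda,u\rangle=\lambda\operatorname{tr}Q+\lambda|B|^2-\lambda^2\operatorname{tr}\Gamma$. Insert both into the convexity inequality $\ell(u')\ge\ell(u)-\langle\Lambda,u'-u\rangle$ to obtain (c). □

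## D SHARP THRESHOLDS

### D.1 Certificates

The induction requires more general cones. Let $T=T(\omega)$ be a random polyhedral cone in a Euclidean space $E$ of dimension $k$, taking finitely many values. A *certificate of rank $j$* consists of an injective linear map $A:\mathbb R^j\to E$, a linear map $B:\mathbb R^r\to E$, and a square-integrable $\delta=\delta(\zeta,\omega)$ such that
$$A(\zeta+\delta)+B\xi\in T\quad\text{almost surely}.$$
Here $\zeta\sim N(0,I_j)$ is independent of $\omega$. The *cost* is $\lambda_{\max}(\mathbb E\delta\delta^\top)$. Let $c(T)$ be the infimum of the costs of certificates of rank $k$.

We have $c(T_{\mathcal P})=\rho(\mathcal P)$. Indeed, the cost equals $\max_S\mathbb E\delta^\top S\delta$ over the matrices $S$ in Equation 1. For fixed $A,B$, Sion's minimax theorem exchanges this maximum with the infimum over $\delta$. That infimum can then be taken pointwise: use the minimizer for $S+\varepsilon I$ and let $\varepsilon\downarrow0$. The feasible choice $\delta=-\zeta-A^{-1}B\xi$ provides square-integrability and domination. For two blocks, only the component of $\delta$ along $A^\top(e_1-e_2)$ is constrained, which gives Equation 2.

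Write $T=\{u:\langle a_l,u\rangle\le0\ \forall l\}$. Fix a smooth convex $\psi$ that vanishes exactly on $(-\infty,0]$ and is affine on $[1,\infty)$. The penalty $\ell_T(u)=\sum_l\psi(\langle a_l,u\rangle)$ satisfies the assumptions of Section C and vanishes exactly on $T$. Hoffman's error bound for linear inequalities gives, for each $\varepsilon>0$,
$$\operatorname{dist}(u,T)\le\varepsilon+C_\varepsilon\ell_T(u).\tag{8}$$

### D.2 Above the threshold

**Lemma D.1.** *If $\rho>\rho(\mathcal P)$, then $\mathcal P$ is separable with high probability.*

*Proof.* Let $T=T_{\mathcal P}(y)$, and let $v$ be the coordinate vector of the block of $y$. Points of $v+T$ have margin at least one. Take a full-rank certificate $(A_0,B_0,\delta_0)$ of cost less than $\rho$. For large $s$, the triple $(sA_0,sB_0,\delta_0+A_0^{-1}v/s)$ has cost at most $\rho$ and takes values in $v+T$.

Apply Proposition C.1 with $\ell(u)=\ell_T(u-v)$. Part (c) gives $m_\lambda=O(\lambda)$. By Equation 6, $Q$ and $B$ stay bounded and $\mathbb E\ell(u)\to0$ as $\lambda\downarrow0$. Write $Y=Q^{1/2}\zeta$. Equation 8 and part (b) give
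$$\operatorname{dist}(u,v+T)\le C(1+|\zeta|+|\xi|)$$
uniformly in $\lambda$. Equation 8 also shows that this distance tends to zero in probability, so it tends to zero in $L^2$.

Fix $\varepsilon>0$. By part (a), for small $\lambda$ the following holds with high probability. There are vectors $\epsilon_i$, with $N^{-1}\sum_i|\epsilon_i|^2\le\varepsilon^2$, such that adding $\epsilon_i$ to the minimizer's $i$-th score vector gives margin at least one for every $i$.

We use Kashin's theorem for random subspaces (Kashin, 1977; Garnaev & Gluskin, 1984). It gives a constant $C_\rho$ such that, with high probability,
$$\textstyle\sum_ia_iz_i=0\quad\Longrightarrow\quad\|a\|_2\le C_\rho\|a\|_1/\sqrt N.$$
By duality, every $b\in\mathbb R^N$ then satisfies
$$\min_w\|b-Z^\top w\|_\infty=\max\{\langle a,b\rangle:Za=0,\ \|a\|_1\le1\}\le C_\rho\|b\|_2/\sqrt N.$$
Apply this to each coordinate of the $\epsilon_i$. We obtain $W'$ with $\|W'z_i-\epsilon_i\|_\infty\le C_\rho\varepsilon$ for all $i$. If $C_\rho\varepsilon<1/2$, adding $W'$ to the minimizer gives a strict separator. □

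### D.3 Below the threshold

Say that $(W,B)$ *fits* example $i$ if $Wz_i+B\xi_i\in T(\omega_i)$. Call $T$ *feasible* if, with probability bounded away from zero along a subsequence, some $(W,B)$ with $W:\mathbb R^d\to E$ surjective fits all $N$ examples.

**Proposition D.2.** *If $T$ is feasible, then $c(T)\le\rho$.*

We need two lemmas. Let $\mathcal B(T)=\{B:B\xi\in T\text{ almost surely}\}$, which is a convex cone.

**Lemma D.3 (A nonzero certificate).** *Suppose that $k\ge1$, that $T$ is feasible, and that $\mathcal B(T)$ is a subspace. For each $\rho'>\rho$, there is a certificate of positive rank and cost at most $\rho'$.*

*Proof.* Let $c_0$ be the minimum of $\mathbb E\operatorname{dist}(A\zeta+B\xi,T)$ over $A\succeq0$ and $B\perp\mathcal B(T)$ with $|A|^2+|B|^2=1$. If $c_0=0$, a minimizer has $A\ne0$, since otherwise $B\in\mathcal B(T)\cap\mathcal B(T)^\perp$. Restricting $A$ to its range gives a certificate of cost zero. We may therefore assume $c_0>0$.

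**1. The feasible cone is wide.** Put $n=\lfloor N\rho/\rho'\rfloor$ and $n'=N-n$. Let $\Theta$ be the set of $(W,B)$ in the unit ball that have $B\perp\mathcal B(T)$ and fit the first $n$ examples. Set $\sigma=\max_\Theta\langle G,W\rangle\ge0$, and write $u_i=Wz_i+B\xi_i$. Consider
$$\Xi=\sup_\Theta\Big\{\mathbb E_{z,\omega}\operatorname{dist}(Wz+B\xi,T)-\frac1{n'}\sum_{i>n}\operatorname{dist}(u_i,T(\omega_i))\Big\}\ge0.$$
Since $\mathcal B(T)$ is a subspace, removing the $\mathcal B(T)$-component of $B$ almost surely preserves a fit. After normalization, a surjective fit of all examples thus forces $\Xi\ge c_0$. So $\mathbb E\Xi$ is bounded away from zero along a subsequence.

The set $\Theta$ is independent of the last $n'$ examples, and distance to a set is 1-Lipschitz. Gaussian symmetrization followed by the Sudakov–Fernique inequality gives
$$\mathbb E\Xi\le\frac{\sqrt{2\pi}}{n'}\,\mathbb E\sup_\Theta\sum_{i>n}\langle g_i,u_i\rangle,$$
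where the $g_i\sim N(0,I_k)$ are independent. The matrix $\sum_{i>n}g_iz_i^\top$ has the law of $\sqrt d\,(\sum_{i>n}g_ig_i^\top)^{1/2}G$. Also, $(\sum_{i>n}g_ig_i^\top/n')^{1/2}\to I$ in $L^2$, and $\mathbb E|\sum_{i>n}g_i\xi_i^\top|=O(\sqrt{n'})$. Hence
$$\mathbb E\Xi\le\sqrt{2\pi d/n'}\;\mathbb E\sigma+o(1).$$
The ratio $d/n'$ is bounded and $\mathbb E\sigma^2\le k$. By the Paley–Zygmund inequality, there is $c_1>0$ such that $\Pr(\sigma^2\ge c_1)\ge c_1$ along a subsequence.

**2. Passing to the limit.** Apply Proposition C.1 to $\ell_T$ and the first $n$ examples, for which $d/n\to\rho'$. Evaluating $F_n$ at $\sigma$ times a point of $\Theta$ that attains $\sigma$ gives
$$\min F_n\le\frac\lambda2(|G|^2-\sigma^2).$$
The left side has a deterministic limit and $|G|^2\to k$. Therefore $m_\lambda\le\frac\lambda2(k-c_1)$ for every $\lambda>0$. By Equation 6, $Q$ and $B$ are bounded, $\operatorname{tr}Q$ is bounded away from zero, and $\mathbb E\ell_T(u)\to0$ as $\lambda\downarrow0$.

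Write $Y=Q^{1/2}\zeta$. Along a sequence $\lambda\downarrow0$, we have $Q\to Q_0\neq0$, $B\to B_0$, and $\nu\to\nu_0$ weakly in $L^2$. Weak lower semicontinuity of continuous convex functionals gives
$$\mathbb E\nu_0\nu_0^\top\preceq\rho'Q_0,\qquad Q_0^{1/2}\zeta+B_0\xi+\nu_0\in T\quad\text{almost surely}.$$
In particular, $\nu_0$ lies in $V=\operatorname{range}Q_0$. Replace $\nu_0$ by its conditional expectation given $\omega$ and the projection of $\zeta$ onto $V$. Both properties persist by convexity. Taking $A=Q_0^{1/2}|_V$ and $\delta=A^{-1}\nu_0$ gives the certificate. □

**Lemma D.4 (Gluing).** *Suppose that $T$ has a certificate of cost at most $\rho'$ whose map $A_1$ has range $V$. Suppose that the projection of $T$ onto $V^\perp$ has a full-rank certificate of cost at most $\rho'$. Then $c(T)\le\rho'$.*

*Proof.* Write the two certificates as $u_j=A_j(\zeta_j+\delta_j)+B_j\xi$ for $j=1,2$, and fix $\rho''>\rho'$. For a matrix $M$ with $\|M\|_{\rm op}\le\rho'/\rho''$, let $(\zeta_1,\zeta_2)$ be Gaussian and independent of $\omega$, with covariance
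$$\Sigma=\begin{pmatrix}I&M\\M^\top&I\end{pmatrix}\succ0.$$
By Cauchy–Schwarz, the map $M\mapsto\mathbb E\delta_1\delta_2^\top/\rho''$ preserves this ball of matrices. It is also continuous. Indeed, the joint law varies continuously in total variation, and the laws of $\delta_1$ and $\delta_2$ are fixed, so both can be truncated with uniformly small error. At a fixed point given by Brouwer's theorem, the off-diagonal blocks cancel, and
$$\rho''\Sigma-\mathbb E\begin{pmatrix}\delta_1\\\delta_2\end{pmatrix}\begin{pmatrix}\delta_1\\\delta_2\end{pmatrix}^{\!\top}\succeq(\rho''-\rho')I.\tag{9}$$

Let $v$ be the least-norm element of $V$ with $u_2+v\in T$. Hoffman's bound gives $|v|\le C|u_2|$, so $v$ is square-integrable. For $\varepsilon>0$, the cone $T$ contains
$$u_1+\varepsilon(u_2+v)=\begin{pmatrix}A_1&\varepsilon A_2\end{pmatrix}\begin{pmatrix}\zeta_1+\delta_1+\varepsilon A_1^{-1}v\\\zeta_2+\delta_2\end{pmatrix}+(B_1+\varepsilon B_2)\xi.$$
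The first matrix is invertible. By Equation 9, the new displacement has second moment at most $\rho''\Sigma$ when $\varepsilon$ is small. Whitening by $\Sigma^{-1/2}$ gives a full-rank certificate of cost at most $\rho''$. Let $\rho''\downarrow\rho'$. □

*Proof of Proposition D.2.* We use induction on $k$, with $c(T)=0$ when $k=0$.

We first reduce to the case in which $\mathcal B(T)$ is a subspace. Suppose that $B_0\in\mathcal B(T)$ but $-B_0\notin\mathcal B(T)$. Let $T'=T+\mathbb R\,B_0\xi$. This cone keeps exactly those inequalities of $T$ that are tight at $B_0\xi$, so it takes finitely many polyhedral values. It contains $T$ and is therefore feasible.

Let $u$ be the value of a full-rank certificate for $T'$. Then $\operatorname{dist}(u+sB_0\xi,T)$ is at most $|u|$ for $s\ge0$, and vanishes for large $s$ almost surely. It therefore tends to zero in $L^2$. Absorbing the correction into $\delta$ shows that $c(T)\le c(T')$, so it suffices to treat $T'$. The lineality space of $\mathcal B(T')$ is strictly larger than that of $\mathcal B(T)$. After finitely many such replacements, $\mathcal B(T)$ is a subspace.

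Now fix $\rho'>\rho$. Lemma D.3 gives a certificate of cost at most $\rho'$ with range $V\neq\{0\}$. Projecting a surjective fit onto $V^\perp$ shows that the projection of $T$ is feasible. By induction, that projection has a full-rank certificate of cost at most $\rho'$. Lemma D.4 gives $c(T)\le\rho'$. Let $\rho'\downarrow\rho$. □

*Proof of Theorem 4.2.* Strict separation is an open condition. So if $\mathcal P$ is separable and $d\ge k$, some separator has surjective $W$. Part 1 now follows from Lemma D.1 and Proposition D.2.

The features are almost surely generic. By Theorem 3.1, $a\not\sim b$ exactly when some separable partition puts $a$ and $b$ in different blocks. There are finitely many partitions, so part 2 follows. □

## E EVERY BINARY HIERARCHY OCCURS

*Proof of Proposition 4.3.* Step $l$ of the chain splits one block of $\mathcal P_l$ into two parts. Define $\mu_c\in\mathbb R^{K-1}$ by letting its $l$-th coordinate be $s_l$ on one part, $-s_l$ on the other, and zero outside that block. Let $y$ be uniform, and let $\xi=(1,\mu_y+g)$ with $g\sim N(0,I_{K-1})$ independent of $y$. Put
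$$\varepsilon(s)=\mathbb E(\sqrt2\,\zeta_1+s)_-^2,\qquad c_j=\frac1K\,\Phi\Big(-\big(\textstyle\sum_{l\ge j}s_l^2\big)^{1/2}\Big).$$
The function $\varepsilon$ decreases to zero. We can therefore choose $0<s_{K-1}<\dots<s_1$ successively so that $\varepsilon(s_{j-1})<c_j$ for $j=K,\dots,2$. Set $\varepsilon(s_0)=0$, and suppose that $\varepsilon(s_{j-1})<\rho<c_j$. We apply Equation 2 to subsamples, conditionally on their sizes.

For $l<j$, restrict to the examples in the block that is split at step $l$. Using only coordinate $l$ of $\mu_y+g$ bounds the binary threshold of this split by $\varepsilon(s_l)<\rho$. Each such split is thus separable with high probability. A large multiple of a separator of $\mathcal P_l$, plus a separator of split $l$, separates $\mathcal P_{l+1}$. Hence $\mathcal P_j$ is separable, and $\mathcal P_\star$ refines it.

Now let $a\ne b$ share a block of $\mathcal P_j$. Their means differ only in coordinates $l\ge j$. Since $\mathbb E(\zeta_1+t)_-^2\ge1/2$ for $t\le0$, the binary threshold of these two classes is at least half their Bayes error. That is, it is at least
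$$\tfrac12\Phi(-|\mu_a-\mu_b|/2)\ge Kc_j/2.$$
Their subsample has limiting dimension ratio $K\rho/2<Kc_j/2$, so with high probability it is not separable. Since $\mathcal P_\star$ is separable, $a\sim b$. Thus $\mathcal P_\star=\mathcal P_j$ with high probability.

Every $\mathcal P_j$ therefore appears on an interval of values of $\rho$. By Theorem 4.2, the limiting partitions form a chain with at most $K$ members, so these are all of them. □

## F EXACT LAW FOR THREE CLASSES

*Proof of Theorem 5.1.* By sign symmetry, we may fix generic features and multiply them by independent uniform signs. This preserves genericity. Work in the $2D$-dimensional space of matrices whose rows sum to zero, so that score vectors lie in the plane $u_1+u_2+u_3=0$.

**1. Averaging one constraint.** Let $L_1,L_2,L_3$ be the lines in this plane on which two coordinates agree. Let $T_y$ be the cone on which $u_y$ is maximal. For a uniform sign $s$ and a uniform label $y$,
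$$\Pr(su\in T_y)=\tfrac16\Big(2+\sum_j\mathbf 1_{L_j}(u)+\mathbf 1_{\{0\}}(u)\Big),\tag{10}$$
$$\Pr(su\in\operatorname{int}T_y)=\tfrac16\Big(2-\sum_j\mathbf 1_{L_j}(u)+\mathbf 1_{\{0\}}(u)\Big).\tag{11}$$
To check this, consider vectors with no tie, with one tie, and with all coordinates equal. The numbers of successful pairs $(s,y)$ are $2,3,6$ in Equation 10 and $2,1,0$ in Equation 11.

**2. Euler characteristics.** Let $\chi$ be the linear functional on indicators of polyhedral sets that gives a nonempty relatively open polyhedron of dimension $j$ the value $(-1)^j$. A closed polyhedral cone has $\chi=0$ unless it is a subspace.

The strict separators form an open polyhedral cone in even dimension, so their $\chi$ is $\mathbf 1\{|\mathcal P_\star|=3\}$. The weak separators form a subspace only if every pair is active. By Theorem 3.1, this means that $|\mathcal P_\star|=1$, and the subspace is then $\{0\}$. So their $\chi$ is $\mathbf 1\{|\mathcal P_\star|=1\}$.

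The expected indicators of these two cones are the products of Equation 11 and of Equation 10, respectively, over $u=Wx_i$. Expanding a product amounts to rolling one die per example. Face $j\le3$ imposes $Wx_i\in L_j$, face 4 imposes $Wx_i=0$, and faces 5 and 6 impose nothing. The term has sign $(-1)^{n_1+n_2+n_3}$ in the strict case and sign $+1$ in the weak case. Applying $\chi$ gives both formulas, provided that the resulting subspace has dimension $\kappa$.

**3. Dimension.** Use the variables $v_1=w_2-w_3$, $v_2=w_3-w_1$ and $v_3=w_1-w_2$, which sum to zero. By the maximal-rank condition, it suffices to compute the dimension for almost all features. The examples with face 4 confine all three variables to a space of dimension $e$. Within it, $v_j$ lies in a generic subspace $F_j$ of dimension $(e-n_j)_+$.

The sum map on $F_1\oplus F_2\oplus F_3$ has rank $\min\{e,\sum_j\dim F_j\}$. Its kernel therefore has dimension $\kappa$, as required. The statement about two-block partitions follows from the symmetry of the labels.

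**4. The critical window.** Let $S=n_1+n_2+n_3+2m$. Its generating function is
$$\Big(\frac{2+3t+t^2}6\Big)^N=\Big(\frac{1+t}2\Big)^N\Big(\frac{2+t}3\Big)^N.$$
So $S$ has the law of a sum of independent $\mathrm{Bin}(N,1/2)$ and $\mathrm{Bin}(N,1/3)$ variables, with mean $5N/6$ and variance $17N/36$. Its mass function is unimodal with maximum $O(N^{-1/2})$. Every alternating sum of this mass function over an interval is therefore $O(N^{-1/2})$.

When $D/N\to5/12$, with high probability $m+n_j=N/3+o(N)<D$ for each $j$. On this event, $\kappa=(2D-S)_+$. Also, $n_1+n_2+n_3$ has the parity of $S$. The two formulas thus become
$$\Pr(|\mathcal P_\star|=3)=\Pr(S\le2D)+o(1),\qquad\Pr(|\mathcal P_\star|=1)=\Pr(S>2D)+o(1).$$
The central limit theorem completes the proof. □
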